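# Schwarz methods with overlap for the Helmholtz equation in free space: local convergence without excluded frequencies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Després [5] introduced $\partial_n-i\omega$ as a transmission condition (TC) for the Helmholtz equation, and overlap was added in [4]. Parameters in TCs of order zero and two were optimized without overlap in [8], and with overlap by Gander and Zhang [9, 10]. These optimizations rest on a Fourier convergence factor that has modulus one at the cut-off frequency $|k|=\omega$, so an interval around $\omega$ is removed. But the model problem of [9] is posed in free space, where a source in general excites this interval. How fast does the iteration converge for the model problem itself, and which parameters are best for it?

For many strips, convergence is known with absorption [2], under conditions on impedance-to-impedance maps [12], and with perfectly matched layers at large $\omega$ [6]. Lafontaine and Spence [14] showed that compositions of impedance maps are not uniform contractions at high frequency, although oblique rays eventually leave the domain. The Fourier analysis in [11] shows that absorbing outer boundaries improve convergence greatly. In the experiments of [9], Taylor conditions overtake the optimized ones as the number of subdomains grows.

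We study the stationary iteration on strips in free space, at the continuous level and without absorption. The source has compact support, the initial guess is zero, and the error is measured locally. The TCs have $m$ parameters in the closed fourth quadrant, not all real. We obtain three results.

- For two subdomains the convergence is geometric. Its exact factor is a mountain pass value of the Fourier convergence factor over complex frequencies.
- We minimize this factor asymptotically for every $m$ as $\omega L\to0$, where $L$ is the overlap. No frequency is excluded, and the phases of the parameters are free.
- A given TC converges for all numbers of strips, all widths and all overlaps if and only if it is exact at normal incidence. In particular, Després' method with overlap always converges in this setting.

The main tool is the classical method of steepest descent, in the spirit of the distinction between absolute and convective instability [3]. A related idea, optimizing the position of the Laplace inversion line, gives bounds for Schwarz waveform relaxation in [1].

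## 2 Schwarz methods with overlap in free space

Let $d\ge2$ and $\omega>0$, let $f\in L^1$ have compact support, and let $u$ be the outgoing solution of

$$(\omega^2+\Delta)u=f,\qquad (x,y)\in\mathbb R\times\mathbb R^{d-1}.$$

Given $L>0$ and $-\infty=x_0<x_1=0<\dots<x_{N-1}<x_N=\infty$, we set $\Omega_j=(x_{j-1},x_j+L)\times\mathbb R^{d-1}$ and $H_j=x_j-x_{j-1}$. Let $Q=\{\lambda:\operatorname{Re}\lambda\ge0,\ \operatorname{Im}\lambda\le0\}$. We use transmission operators in the product form of Higdon [13],

$$\mathscr B=\prod_{l=1}^m(\partial_n+s_l),\qquad s_l\in Q\setminus\{0\},\ \text{not all real},\tag{1}$$

where $\partial_n^2$ is replaced by $-\omega^2-\Delta_y$. Starting from $u_j^0=0$, we solve

$$\begin{aligned}(\omega^2+\Delta)u_j^{n+1}&=f&&\text{in }\Omega_j,\\ \mathscr Bu_j^{n+1}&=\mathscr Bu_{j-1}^n&&\text{at }x=x_{j-1}\quad(j>1),\\ \mathscr Bu_j^{n+1}&=\mathscr Bu_{j+1}^n&&\text{at }x=x_j+L\quad(j<N),\end{aligned}$$

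with the normal pointing out of $\Omega_j$. We write $e_j^n=u-u_j^n$. For $R>0$, let $E_n(R)$ be the supremum of $|e_j^n(x,y)|$ over all $j$, all $(x,y)\in\overline\Omega_j$ with $|y|\le R$, and all $f$ supported in $|y|\le R$ with $\|f\|_{L^1}\le1$.

*Remark 1.* The case $m=1$ is the Robin condition. For $m=2$, (1) is a multiple of the second-order condition $\partial_n+(s_1s_2-\omega^2-\Delta_y)/(s_1+s_2)$. The Taylor conditions TO0 and TO2 of [9] have all $s_l=-i\omega$. The optimized condition OO2 has $\arg s_l=-\pi/4$.

As in [9], the subdomain problems are solved by a Fourier transform in $y$, with the outgoing root $\lambda=\sqrt{|k|^2-\omega^2}\in Q$. As $|k|$ increases, $\lambda$ runs along $\Gamma_0=[-i\omega,0]\cup[0,\infty)$. The initial point $\lambda_0=-i\omega$ corresponds to normal incidence. Define

$$r(\lambda)=\prod_{l=1}^m\frac{s_l-\lambda}{s_l+\lambda},\qquad \rho(\lambda)=r(\lambda)e^{-\lambda L},\qquad t_j=e^{-\lambda H_j}.$$

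Since $\operatorname{Re}(\bar s_l\lambda)\ge0$ on $Q$, each factor of $r$ has modulus at most one there. By (1) and $L>0$, we have $|\rho|<1$ on $Q\setminus\{0\}$, while $\rho(0)=1$.

In an interior strip,

$$\hat e_j^n=Ae^{-\lambda(x-x_{j-1})}+Be^{\lambda(x-x_j-L)}.$$

Let $\alpha_j^n,\beta_j^n$ be its left and right boundary data, divided by $\prod_l(s_l+\lambda)$. Then $\alpha_j^n=A+\rho t_jB$ and $\beta_j^n=B+\rho t_jA$. The strip sends $t_jA+\rho B$ to the right and $t_jB+\rho A$ to the left. Hence

$$\begin{aligned}\alpha_{j+1}^{n+1}&=b_j\alpha_j^n+a_j\beta_j^n,\\ \beta_{j-1}^{n+1}&=a_j\alpha_j^n+b_j\beta_j^n,\end{aligned}\qquad b_j\pm a_j=\mu_j^\pm:=\frac{t_j\pm\rho}{1\pm t_j\rho}.\tag{2}$$

The two half-spaces give $\alpha_2^{n+1}=\rho\beta_1^n$ and $\beta_{N-1}^{n+1}=\rho\alpha_N^n$. The iteration matrix $T(\lambda)$ on $\mathbb C^{2N-2}$ is thus a permutation times a normal block diagonal matrix. Its Euclidean norm is (compare [2])

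$$\|T\|=\max\{|\rho|,\ |\mu_j^\pm|:1<j<N\}.\tag{3}$$

A point source at $(x',y')$ gives $\hat u=-e^{-\lambda|x-x'|-ik\cdot y'}/(2\lambda)$. The data of $\hat e^1$ are those of $\hat u$, and we write them as $-v\,e^{-ik\cdot y'}/(2\lambda)$. The entry of $v$ at an interface $x=X$ is $e^{-\lambda|X-x'|}$ multiplied by $1$ or $r$, so $\|v\|\le\sqrt{2N}$ on $Q$.

Let $\ell_j(\lambda,x)$ be the row vector that recovers $\hat e_j(x)$ from the data. Then $\|\ell_j\|\le\sqrt2/(1-|\rho|)$, and $\|\ell_j\|\le1$ for $j=1,N$. We invert the Fourier transform in polar coordinates, with $\kappa=|k|=\sqrt{\lambda^2+\omega^2}$ and $d\kappa/\lambda=d\lambda/\kappa$. For $n\ge2$, the kernel of the map $f\mapsto e_j^n$ is

$$-c_d\int_{\Gamma_0}\ell_j\,T^{n-1}v\;\Phi(\kappa|y-y'|)\,\kappa^{d-3}\,d\lambda .\tag{4}$$

Here $c_d>0$, and $\Phi(z)$ is the mean of $e^{iz\theta_1}$ over $\theta\in S^{d-2}$. It is even and entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^{|\operatorname{Im}z|}$.

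The integrand in (4) is holomorphic inside $Q$ and continuous on $Q\setminus\{\lambda_0\}$. This includes the cut-off point $\lambda=0$. The simple zero of $1-t_j\rho$ there is cancelled in $T$ by $t_j-\rho$, and in $\ell_j$ by the difference of the two exponentials. The integrand is also integrable at $\lambda_0$, and it decays exponentially in horizontal strips.

By a *path* we mean a piecewise smooth curve in $Q$ that starts at $\lambda_0$ and ends with a horizontal half-line. By Cauchy's theorem, any path $\Gamma$ can replace $\Gamma_0$ in (4). Therefore

$$E_n(R)\le c_d\sqrt{2N}\int_\Gamma\sup_{j,x}\|\ell_j\|\;\|T^{n-1}\|\;e^{2R|\operatorname{Im}\kappa|}\,|\kappa|^{d-3}\,|d\lambda| .\tag{5}$$

We will often use the path $\Gamma_1=\lambda_0+[0,\infty)$. The proofs of the four theorems below are in Section 5.

## 3 Optimized transmission conditions

A path need not pass through the cut-off point. For two subdomains, the best path gives the exact convergence factor.

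**Theorem 1.** *Let $N=2$ and assume (1). For every $R>0$,*

$$\lim_{n\to\infty}E_n(R)^{1/n}=\rho_*:=\inf_\Gamma\ \max_{\lambda\in\Gamma}|\rho(\lambda)|\in(0,1),$$

*where the infimum is over all paths.*

By scaling, $\rho_*$ depends only on $\omega L$ and the ratios $s_l/\omega$. We minimize it in two cases, of which the second is motivated by Section 4.

- **(a)** All parameters are free. We set $M=2m+1$ and $\varepsilon=(\omega L/4)^{1/M}$.
- **(b)** The value $s_1=-i\omega$ is imposed. We set $M=2m$ and $\varepsilon=(\omega L/2)^{1/M}$.

**Theorem 2.** *Fix $m\ge1$. In either case let $\vartheta=\pi/(2M)$, $\zeta=\varepsilon e^{-i\vartheta}$ and*

$$s_l^*=\frac2L\,\zeta^{2(m+1-l)},\qquad l=1,\dots,m.\tag{6}$$

*If $\varepsilon\le1/4$, these parameters give*

$$\rho_*\le\exp\Big(-\frac{4\varepsilon\cos\vartheta}{1+16\varepsilon^2}\Big).$$

*As $\omega L\to0$, the infimum over the parameters (1) allowed in that case is*

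$$\inf\rho_*=\exp\big(-4\varepsilon\cos\vartheta+O(\varepsilon^3)\big).$$

*Moreover, any such parameters with $\rho_*=1-4\varepsilon\cos\vartheta+o(\varepsilon)$ satisfy $s_l=s_l^*(1+o(1))$ when ordered by modulus.*

*Remark 2.* In case (a) the best Robin parameter has limiting argument $-\pi/3$, and the best second-order pair has limiting arguments $-2\pi/5$ and $-\pi/5$. The choice $-\pi/4$ is therefore not optimal for $\rho_*$. For $m=1,2$, these are formally the parameters found in [7] for the positive definite problem, with the smallest value of the symbol replaced by $-i\omega$. Case (b) with $m=1$ shows that Després' method has $\rho_*=1-2\sqrt{\omega L}+O(\omega L)$.

*Remark 3.* Let $m=2$, and let $L$ be proportional to $\omega^{-\gamma}$. For $\gamma>1$, case (a) gives $1-\rho_*\asymp\omega^{(1-\gamma)/5}$, and for $\gamma=1$ the optimum is independent of $\omega$. The min–max problem of [9] gives the smaller orders $\omega^{-1/8}$ for $1\le\gamma\le9/8$ and $\omega^{1/10-\gamma/5}$ beyond. The gain is not only due to the different error measure. For $1\le\gamma<9/8$ the parameters of [9] are $O(\omega^{7/8})$, so they have $\rho_*\ge|\rho(\lambda_0)|\ge1-O(\omega^{-1/8})$.

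*Remark 4.* The factor $\rho_*$ describes the limit $n\to\infty$. The term $e^{2R|\operatorname{Im}\kappa|}$ in (5) can be large on the best path, and for moderate $n$ a path near $\Gamma_0$ may give a better bound.

This gives a meaning to the excluded interval $(k_-,k_+)$ of [9]. Let $\arg s_l=-\pi/4$ and $\omega^2-k_-^2=k_+^2-\omega^2=\delta^2$. Replace the part of $\Gamma_0$ with $|\lambda|<\delta$ by a quarter circle. On this arc, $|\rho|\le|\rho(-i\delta)|$ and $|\operatorname{Im}\kappa|\le\delta^2/(2k_-)$. So (5) bounds the error through the maximum of $|\rho|$ over the remaining real frequencies, at the cost of a factor $e^{R\delta^2/k_-}$.

## 4 Many subdomains

We call the TC *exact at normal incidence* if $\rho(\lambda_0)=0$, that is, if one of the $s_l$ equals $-i\omega$.

**Theorem 3.** *Assume (1) with $s_1=-i\omega$, and let $H_j\ge H>0$ for all $j$. There are $C>0$ and $q<1$, depending only on $d$, $\omega H$ and $\omega L$, such that*

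$$E_n(R)\le C\,\omega^{d-2}e^{2\omega R}\,q^{n/N}\qquad\text{for all }N\ge2,\ n>N,\ R>0 .$$

No large overlap or width is needed, and the other parameters are arbitrary within (1). For fixed $\omega,H,L,R$ and a fixed tolerance, $O(N)$ iterations suffice. This is the order needed for information to cross the decomposition.

**Theorem 4.** *Assume (1), let $\rho(\lambda_0)\notin\mathbb R$, and fix $\phi$ with $\sin\phi\ne0$. For every sufficiently large $H$ with $\omega H\equiv\phi\pmod{2\pi}$, there is an $N_0$ with the following property. Let $N\ge N_0$ and $H_j=H$ for $1<j<N$. If $f$ has compact support in $x<0$ and $\int fe^{-i\omega x}\,dx\,dy\ne0$, then*

$$\limsup_{n\to\infty}|e_N^n(x,y)|^{1/n}>1\qquad\text{for every }(x,y)\in\Omega_N .$$

If $r(\lambda_0)\neq0$, then $\rho(\lambda_0)=r(\lambda_0)e^{i\omega L}$ is real only for a discrete set of $L$. The two theorems therefore give a characterization.

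**Corollary.** *For given $\omega$ and parameters (1), the iteration converges locally uniformly for all compactly supported sources and all $N$, $H_j$ and $L>0$ if and only if the TC is exact at normal incidence.*

*Remark 5.* Real frequencies do not predict Theorem 3. Take equal widths and a propagating frequency at which neither $t_j$ nor $\rho$ is real. The limit (12) below, with $\sigma=0$, applies equally at this frequency. It shows that $T$ has an eigenvalue outside the unit disc for large $N$, in agreement with the limiting spectrum in [2]. For the Taylor conditions this happens for all but finitely many $|k|<\omega$. By Theorem 3, these unstable modes cause no growth on compact sets: the instability is convective.

*Remark 6.* Among the second-order TCs (1) that are exact at normal incidence, the asymptotically best one for two subdomains is

$$s_1=-i\omega,\qquad s_2=(1-i)\sqrt{\omega/L}.$$

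It has $\rho_*=1-4\cos(\pi/8)(\omega L/2)^{1/4}+O(\sqrt{\omega L})$, and it converges for every $N$. We have not tested it numerically. The corollary is consistent with the success of the Taylor conditions in [9, Table 3]. Those experiments, however, use GMRES on a truncated and discretized problem, which our theorems do not cover.

## 5 Proofs

### Proof of Theorem 1

For $N=2$, the matrix $T$ exchanges the two entries and multiplies them by $\rho$. Hence (5) gives $\limsup E_n(R)^{1/n}\le\rho_*$. The path $\Gamma_1$ shows that $\rho_*<1$. Every path crosses a fixed small circle around $\lambda_0$ on which $\rho\ne0$, so $\rho_*>0$.

For $x'<0$, the entries of $v$ are $e^{\lambda x'}$ and $\rho e^{\lambda x'}$. We evaluate (4) at $y=y'$, on the boundary of the subdomain that carries the first of these entries at step $n+1$. This gives

$$E_{n+1}(R)\ge c_d|I_n(x')|,\qquad I_n(x')=\int_\Gamma\rho^ne^{\lambda x'}\kappa^{d-3}\,d\lambda .\tag{7}$$

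We construct a path on which Laplace's method applies to $I_n$.

*The sublevel set.* We have

$$\frac{\rho'}{\rho}=-L-\sum_l\Big(\frac1{s_l-\lambda}+\frac1{s_l+\lambda}\Big).$$

Away from the zeros of $\rho$, this has negative real part on the imaginary side of $Q$ and negative imaginary part on the real side. Thus $|\rho|$ has a negative inward normal derivative on both sides. Also, $\rho$ has finitely many critical points. There is a $\Lambda>\omega$ such that $\operatorname{Re}(\rho'/\rho)<0$ for $|\lambda|\ge\Lambda$, so there $|\rho|$ decreases to the right.

Let $Z$ consist of those critical points in $Q$ at which $|\rho|=\rho_*$, together with $\lambda_0$ if $|\rho(\lambda_0)|=\rho_*$. These critical points are interior to $Q$. Set

$$X=\{\lambda\in Q:|\rho|\le\rho_*\},\qquad W=\{\lambda\in Q:|\rho|<\rho_*\}\cup Z.$$

Every point of $X$ has arbitrarily small neighbourhoods whose intersection with $W$ is nonempty and path connected. This is clear where $|\rho|<\rho_*$. At an interior point with $|\rho|=\rho_*$, choose a local coordinate $w$ in which $\rho=\text{const}\cdot e^{-w^p}$. Then $W$ is locally a half-disc if $p=1$, and $p$ sectors joined at their vertex if $p\ge2$. At a boundary point, which cannot be $0$, take a thin rectangle whose inner side lies in $\{|\rho|<\rho_*\}$. Every point of $W$ in it is joined to that side along the normal.

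Each point of $X$ thus determines one path component of $W$, and this assignment is locally constant on $X$.

*An optimal path.* For $\theta>\rho_*$, the component of $\lambda_0$ in the compact set $\{\lambda\in Q:|\lambda|\le\Lambda+1,\ |\rho|\le\theta\}$ meets the circle $|\lambda|=\Lambda+1$. The intersection of these nested components is a connected subset of $X$ that contains $\lambda_0$ and meets the circle. So $\lambda_0$ can be joined inside $W$ to a point with $|\lambda|>\Lambda$. From there we continue horizontally.

We erase loops, so that each point of $Z$ is visited at most once. We bypass any critical point that is entered and left through the same sector. After smoothing, we have a path $\Gamma$ on which $|\rho|<\rho_*$ except at finitely many distinct points $z_j\in Z$. There is at least one such point, by the definition of $\rho_*$.

We can arrange that $\Gamma$ enters and leaves each critical point $z_j$ along two different rays $w^p>0$. If $\lambda_0\in Z$, we let $\Gamma$ start horizontally.

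*Laplace's method.* Each $z_j$ contributes to $I_n(x')$ a term

$$\rho(z_j)^n\,n^{-\eta_j}e^{z_jx'}(C_j+o(1)),$$

with $C_j$ independent of $x'$. The rest of $\Gamma$ contributes exponentially less. At a critical point, $\eta_j=1/p$, and $C_j$ is a nonzero multiple of the difference of two distinct $p$-th roots of unity. At $\lambda_0$, Watson's lemma gives $\eta_j=(d-1)/2$ and $C_j\ne0$.

Keep the terms with the smallest exponent $\eta$. The functions $e^{z_jx'}$ are linearly independent on $x'<0$. We can therefore choose points $x'_i<0$ for which the matrix $(e^{z_jx_i'})$ is invertible. Then $\max_i|I_n(x_i')|\ge c\,n^{-\eta}\rho_*^n$ for all large $n$, and (7) completes the proof. ∎

### Proof of Theorem 2

Write

$$U=-\log|\rho|=L\operatorname{Re}\lambda+\sum_lG(\lambda/s_l),\qquad G(w)=G(1/w)=\operatorname{artanh}\frac{2\operatorname{Re}w}{1+|w|^2}.$$

All terms are nonnegative on $Q$. With $\psi(\tau)=\tau/(1+\tau^2)$, we have $G(w)\ge2\psi(|w|)\cos(\arg w)$ for $\operatorname{Re}w\ge0$. For $|w|\le1/2$,

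$$|G(w)|\le3|w|,\qquad G(w)=2\operatorname{Re}w+O(|w|^3).\tag{8}$$

Put $s_{m+1}=s_{m+1}^*=2/L$, so that $L\operatorname{Re}\lambda=2\operatorname{Re}(\lambda/s_{m+1})$.

*A path for the parameters (6).* For $1\le l\le m$, take the segment $\lambda=s_{l+1}^*\zeta\tau$ with $\varepsilon\le\tau\le1/\varepsilon$. On it $s_l^*/\lambda=\zeta/\tau$ and $\lambda/s^*_{l+1}=\zeta\tau$, so

$$U\ge2\cos\vartheta\,\big(\psi(\varepsilon/\tau)+\psi(\varepsilon\tau)\big)\ge\frac{4\varepsilon\cos\vartheta}{1+16\varepsilon^2}.\tag{9}$$

For the last step, use $\tau+1/\tau\ge2$ if $1/4\le\tau\le4$. Otherwise one of the two values of $\psi$ is at least $\psi(4\varepsilon)$.

In case (a), add the initial segment $\lambda=s_1^*\zeta\tau$ with $2\le\tau\le1/\varepsilon$. It starts at $\lambda_0$, and on it $U\ge2\psi(2\varepsilon)\cos\vartheta$. In case (b), start at $s_1^*=\lambda_0$.

Join these pieces by arcs $\lambda=s_l^*e^{i\varphi}$ with $|\varphi|\le\vartheta$, on which $U\ge\cos\vartheta$. From the last point $2e^{-i\vartheta}/L$, continue horizontally, where $U\ge2\cos\vartheta$. The result is a path in $Q$ on which $U$ is everywhere at least the right side of (9). This proves the first assertion.

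*The moduli of good parameters.* It now suffices to consider parameters with $-\log\rho_*\ge\varepsilon$, for small $\varepsilon$. Every path crosses every circle $|\lambda|=\tau\ge\omega$. Hence

$$-\log\rho_*\le\sup\{U(\lambda):\lambda\in Q,\ |\lambda|=\tau\}.\tag{10}$$

Let $h=\log(6m/\varepsilon)$. If $\tau\le\varepsilon/(2L)$ and $|\log\tau-\log|s_l||>h$ for all $l\le m$, then (8) makes this supremum smaller than $\varepsilon$. So the $m$ intervals with centres $\log|s_l|$ and half-length $h$ must cover

$$[\log\omega,\ \log(\varepsilon/(2L))].$$

This interval has length $(M-1)h+O(1)$. The available length is $(M-1)h$, because in case (b) only half of the interval centred at $\log\omega$ counts. The covering therefore wastes only $O(1)$. This fixes the ordered centres up to $O(1)$, and so $|s_l|\asymp|s_l^*|$.

*The sharp constant.* Let $\zeta_l=\sqrt{s_l/s_{l+1}}$ for $1\le l\le m$. Then $|\zeta_l|\asymp\varepsilon$ and $|\arg\zeta_l|\le\pi/4$. On the circle $\lambda=s_{l+1}\zeta_le^{i\varphi}$, (8) gives

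$$U=2\operatorname{Re}\big(\zeta_le^{-i\varphi}+\zeta_le^{i\varphi}\big)+O(\varepsilon^3)\le4\operatorname{Re}\zeta_l+O(\varepsilon^3).$$

In case (a) we also have $U(\lambda_0)=4\operatorname{Re}\zeta_0+O(\varepsilon^3)$, where $\zeta_0=\lambda_0/(2s_1)$. By (10), and since every path contains $\lambda_0$,

$$-\log\rho_*\le4\min_l\operatorname{Re}\zeta_l+O(\varepsilon^3).$$

List each of $\zeta_1,\dots,\zeta_m$ twice, and in case (a) add $\zeta_0$ once. By telescoping, the moduli of these $M$ numbers have product $\varepsilon^M$. Their arguments lie in $[-\pi/2,\pi/2]$ and have sum $-\pi/2$. Since $\log\cos$ is concave, the geometric mean of their real parts is at most $\varepsilon\cos\vartheta$. This proves the formula for the infimum.

If the infimum is attained to leading order, every real part is at least $(1-o(1))\varepsilon\cos\vartheta$. Strict concavity then forces all arguments to tend to $-\vartheta$, and the bound on the geometric mean gives $\zeta_l/\zeta\to1$. Hence $s_l/s_l^*\to1$. ∎

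### Proof of Theorem 3

We use $\Gamma_1$, written as $\lambda=\omega(\xi-i)$ with $\xi>0$. For $|z|<1$ define

$$\chi(z)=\frac{2|\operatorname{Im}z|}{1-|z|^2}.$$

Expanding the squares in (2) gives

$$1-|\mu_j^\pm|^2=\frac{(1-|t_j|^2)(1-|\rho|^2)\mp4\operatorname{Im}t_j\operatorname{Im}\rho}{|1\pm t_j\rho|^2}.\tag{11}$$

This is positive if $\chi(t_j)\chi(\rho)<1$. For the first factor,

$$\chi(t_j)=\frac{|\sin\omega H_j|}{\sinh(\xi\omega H_j)}\le\frac{c_0}{\xi},\qquad c_0=\sup_{\tau\ge\omega H}\frac{|\sin\tau|}{\tau}<1 .$$

*We claim that $\chi(\rho)\le\xi$.* First, if $\chi(z)\le c$ and $\chi(w)\le c$, then $\chi(zw)\le c$. Indeed,

$$\begin{aligned}2|\operatorname{Im}(zw)|&\le c|z|(1-|w|^2)+c|w|(1-|z|^2)\\&=c(|z|+|w|)(1-|zw|)\le c(1-|zw|^2).\end{aligned}$$

Next, $\chi(e^{-\lambda L})\le1/\xi$ as for $t_j$, and

$$\chi\Big(\frac{s_l-\lambda}{s_l+\lambda}\Big)=|\tan\arg(s_l/\lambda)|\le\max(\xi,1/\xi).$$

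Separating the factor with $s_1=-i\omega$, we can thus write

$$\rho=-\frac{\xi^2+2i\xi}{\xi^2+4}\,w,\qquad |w|<1,\qquad\chi(w)\le\frac{1+\xi^2}{\xi}.$$

It follows that

$$\begin{aligned}2(\xi^2+4)|\operatorname{Im}\rho|&\le\xi\big(4|w|+(1+\xi^2)(1-|w|^2)\big)\\&\le\xi\big(4+\xi^2(1-|w|^2)\big)=\xi(\xi^2+4)(1-|\rho|^2).\end{aligned}$$

The second step is the inequality $(1-|w|)(3-|w|)\ge0$. This proves the claim.

*Powers of $T$.* From now on, constants depend only on $d$, $\omega H$ and $\omega L$. We have $|\rho|\le\xi(\xi^2+4)^{-1/2}e^{-\xi\omega L}$, which is bounded away from one. By (2), (3) and (11),

$$\|T\|\le e^{-c\min(\xi,1)}\qquad\text{and}\qquad\|T\|\le Ce^{-c\xi}.$$

Let $T_0$ be $T$ with $\rho$ replaced by zero. It consists of two weighted shifts, so $\|T_0\|\le1$ and $T_0^{N-1}=0$. This is the finite termination property of transparent conditions [15]. Since

$$\mu_j^\pm-t_j=\pm\frac{\rho(1-t_j^2)}{1\pm t_j\rho},$$

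we have $\|T-T_0\|\le C\xi$. Telescoping $T^{N-1}-T_0^{N-1}$ now gives

$$\|T^{N-1}\|\le\min\big\{C(N-1)\xi,\ e^{-c(N-1)\min(\xi,1)}\big\}\le q<1,$$

uniformly in $\xi$ and $N$. For $n>N$ we conclude that $\|T^{n-1}\|\le q^{n/N-3}\|T\|^N$.

*The integral.* On $\Gamma_1$ we have $\kappa^2=\omega^2(\xi^2-2i\xi)$, hence $|\operatorname{Im}\kappa|\le\omega$. Also $\|\ell_j\|\le C$. Splitting the integral at $\xi=1$ yields

$$\int_{\Gamma_1}\|T\|^N|\kappa|^{d-3}|d\lambda|\le C\omega^{d-2}N^{-(d-1)/2}.$$

Since $d\ge2$, this absorbs the factor $\sqrt{2N}$ in (5). ∎

### Proof of Theorem 4

We drop the index $j$ in (2), and put $\rho_0=\rho(\lambda_0)$ and $\nu=N-2\ge1$. We show that a generating function of the errors is singular inside the unit disc.

*The generating function.* For $x'<0$, the wave $e^{-\lambda(x-x')}$ solves the homogeneous problem in $\Omega_2,\dots,\Omega_N$. Therefore $(I-T)v=(1-\rho^2)e^{\lambda x'}\mathbf e$, where $\mathbf e$ is the unit vector of the entry $\alpha_2$. For small $z$, (4) gives

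$$J(z):=\sum_{n\ge2}z^{n-1}(e_N^n-e_N^{n+1})(x,y)=\int_{\Gamma_1}g(\lambda)\,\alpha_N(z,\lambda)\,\kappa^{d-3}d\lambda .$$

Here $\alpha_N(z,\lambda)$ is the entry $\alpha_N$ of $(I-zT)^{-1}\mathbf e$, and

$$g(\lambda)=-c_d(1-\rho^2)\int e^{-\lambda(x-x_{N-1}-x')}\,\Phi(\kappa|y-y'|)\,f(x',y')\,dx'dy'.$$

The function $g$ is bounded on $\Gamma_1$ and holomorphic near $\lambda_0$. By the assumption on $f$, we have $g(\lambda_0)\ne0$.

By (2), the entries of $(I-zT)^{-1}\mathbf e$ satisfy $(\alpha_j,\beta_{j-1})^\top=V(\alpha_{j+1},\beta_j)^\top$ when $zb\ne0$, where

$$V=\frac1{zb}\begin{pmatrix}1&-za\\ za&z^2\mu^+\mu^-\end{pmatrix},\qquad\det V=1 .$$

The end conditions are $\beta_{N-1}=z\rho\alpha_N$ and $\alpha_2-z\rho\beta_1=1$. So $I-zT$ is invertible exactly when

$$P=(1,-z\rho)\,V^\nu\,(1,z\rho)^\top$$

is nonzero, and then $\alpha_N=1/P$.

Replacing $t$ by $-t$ changes $(a,b)$ to $(a,-b)$. This preserves $\|T\|$ and changes $P$ at most by a sign. We may thus assume $S:=\sin\phi\operatorname{Im}\rho_0>0$.

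*The norm of $T$ is largest at $\lambda_0$.* Put $\lambda=\lambda_0+\tau/H$, so that $t=e^{i\phi-\tau}$. Since $\max_{\Gamma_1}|\rho|<1$, there is a $\tau_1$ independent of $H$ such that $\|T\|\le1$ for $\tau\ge\tau_1$.

As $H\to\infty$, the functions $\mu^\pm$ converge in $C^1[0,\tau_1]$ to those with $\rho$ frozen at $\rho_0$. For the frozen functions, (11) gives $|\mu^-|<1$ and

$$|\mu^+|^2-1=\frac{4S-2(1-|\rho_0|^2)\sinh\tau}{e^\tau+2\operatorname{Re}(e^{i\phi}\rho_0)+|\rho_0|^2e^{-\tau}} .$$

The numerator is positive at $\tau=0$ and has a negative derivative. The denominator is positive and increasing.

Fix $H$ large and let $z_0=1/\mu^+(\lambda_0)$. We obtain $|z_0|<1$ and, for some $c>0$,

$$|z_0|\,\|T(\lambda_0+\xi)\|\le1-c\min(\xi,1)\qquad(\xi\ge0).$$

In particular, $\eta=-(\log\mu^+)'(\lambda_0)$ has positive real part, and the integral formula for $J$ holds for $|z|<|z_0|$.

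*The zeros of $P$ near $(z_0,\lambda_0)$.* Write $\operatorname{tr}V=2\cos\theta$. Then

$$V^\nu=\frac{\sin\nu\theta}{\sin\theta}(V-\cos\theta\,I)+\cos(\nu\theta)\,I,\qquad 2\cos\theta-2=\frac{(1-z\mu^+)(1-z\mu^-)}{zb}.$$

Let $a_0,b_0$ be the values of $a,b$ at $\lambda_0$. Since $|b_0+a_0|>|b_0-a_0|$, both are nonzero, and $w_1=\pi^2b_0/(2a_0)$ has positive real part. At $(z_0,\lambda_0)$,

$$V-I=\frac{a_0}{b_0}\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

Set $z=z_0(1+w/\nu^2)$ and $\lambda=\lambda_0+\sigma/\nu^2$. As $\nu\to\infty$, these identities give

$$\frac P\nu\longrightarrow\frac{a_0}{b_0}(1-z_0\rho_0)^2\,\frac{\sin\Theta}{\Theta},\qquad\Theta^2=\pi^2\,\frac{w-\eta\sigma}{w_1},\tag{12}$$

locally uniformly in $(w,\sigma)\in\mathbb C^2$. The constant in front is nonzero because $|z_0\rho_0|<1$. The limit vanishes exactly at $w=j^2w_1+\eta\sigma$ for $j\ge1$, and these zeros are simple.

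*The singularity.* Let $D$ be a rectangle $-1<\operatorname{Re}w<2\operatorname{Re}w_1$, $|\operatorname{Im}w|<Y$. Choose $Y$ so large that the half-line $w_1+\eta[0,\infty)$ starts in $D$ and leaves through its right side.

By the bound on $\|T\|$, there is a $\sigma_1$ independent of large $\nu$ such that $|z|\|T\|<1$ for $w\in\overline D$ and $\sigma\ge\sigma_1$. For $0\le\sigma\le\sigma_1$ we apply Hurwitz's theorem to (12). For large $\nu$, the zeros of $P$ with $w\in\overline D$ lie on a single simple analytic branch $w_\nu(\sigma)$. This branch converges to $w_1+\eta\sigma$ together with its derivative.

The branch traces a slit $\Sigma$ from an interior point of $D$ to its right side, so $D\setminus\Sigma$ is connected. The integral for $J$ is holomorphic on $D\setminus\Sigma$, and this set contains points with $|z|<|z_0|$.

Near the slit, $1/P$ is a nonvanishing holomorphic function divided by $w-w_\nu(\sigma)$. By the Sokhotski–Plemelj formula, the integral jumps across $\Sigma$ by a nonzero multiple of $g\kappa^{d-3}$. This jump is nonzero for small $\sigma>0$.

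If the power series $J$ converged on all of $D$, it would equal the integral on $D\setminus\Sigma$, and there could be no jump. Its radius of convergence is therefore at most $|z_0|(1+O(\nu^{-2}))$. This is less than one for $N\ge N_0$, with $N_0$ independent of $f$ and $(x,y)$. ∎

## References

1. Alfonso Rodriguez, A., Gander, M.J., Kwok, F.: A first closed-form Robin parameter for optimized Schwarz waveform relaxation as a function of iteration count, overlap, and time window length. arXiv:2611.05576 (2026)
2. Bootland, N., Dolean, V., Kyriakis, A., Pestana, J.: Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. Electron. Trans. Numer. Anal. **55**, 112–141 (2022)
3. Briggs, R.J.: Electron-Stream Interaction with Plasmas. MIT Press (1964)
4. Cai, X.C., Casarin, M.A., Elliott Jr., F.W., Widlund, O.B.: Overlapping Schwarz algorithms for solving Helmholtz's equation. In: Domain Decomposition Methods 10, Contemp. Math. 218. AMS (1998)
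5. Després, B.: Domain decomposition method and the Helmholtz problem. In: Mathematical and Numerical Aspects of Wave Propagation Phenomena, pp. 44–52. SIAM (1991)
6. Galkowski, J., Gong, S., Graham, I.G., Lafontaine, D., Spence, E.A.: Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems. arXiv:2404.02156 (2024)
7. Gander, M.J.: Optimized Schwarz methods. SIAM J. Numer. Anal. **44**, 699–731 (2006)
8. Gander, M.J., Magoulès, F., Nataf, F.: Optimized Schwarz methods without overlap for the Helmholtz equation. SIAM J. Sci. Comput. **24**, 38–60 (2002)
9. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. In: Domain Decomposition Methods in Science and Engineering XXI. Springer (2014)
10. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. SIAM J. Sci. Comput. **38**, A3195–A3219 (2016)
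11. Gander, M.J., Zhang, H.: Schwarz methods by domain truncation. Acta Numer. **31**, 1–134 (2022)
12. Gong, S., Gander, M.J., Graham, I.G., Lafontaine, D., Spence, E.A.: Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. Numer. Math. **152**, 259–306 (2022)
13. Higdon, R.L.: Absorbing boundary conditions for difference approximations to the multi-dimensional wave equation. Math. Comp. **47**, 437–459 (1986)
14. Lafontaine, D., Spence, E.A.: Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. arXiv:2211.14659 (2022)
15. Nataf, F., Rogier, F., de Sturler, E.: Optimal interface conditions for domain decomposition methods. Tech. Rep. 301, CMAP, École Polytechnique (1994)
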